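# Junction Inequalities and Constant Factor Bounds for Multi Product Lot-Sizing with Changeover Costs and Limited Overtime

Claude

*Autonomous unpublished manuscript*

| Subject Category | Descriptive Phrase |
|---|---|
| 1. Programming, integer | Worst case strength of multi product inequalities |
| 2. Inventory/Production | Approximation algorithms for lot-sizing with changeover costs |

**Abstract**

We study the discrete lot-sizing problem for $P$ products on one machine. Changeover and setup costs may depend on the product but not on the period. Holding costs may depend on both, and all costs are nonnegative. We describe a linear program of polynomial size built on junction inequalities that link all the products. Its value is a lower bound on the optimal cost without overtime. For every integer $m\ge1$, a polynomial algorithm rounds its solution to a schedule that meets all demands on time, uses at most one overtime slot per block of $m$ periods, and costs $O(m^5)$ times this bound. Inequalities on few products cannot achieve this: adding all valid inequalities on at most $k$ products to the basic formulation leaves a ratio of $\Omega(\sqrt{P/k})$, even with overtime in every period. We also show that the ratio for our linear program can be $\Omega(m)$, so the overtime cannot be dropped from the result.

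---

Magnanti and Sastry (1992) introduced junction inequalities for the multi product lot-sizing problem with changeover costs. These rest on a simple observation: while one product holds the machine, the others must skip those periods. The authors established validity and left the utility of the inequalities as a question for further work. This paper gives a worst case answer. We let all the other products share one junction, and show that the resulting bound can be attained within a constant factor using any fixed percentage of overtime. The factor does not depend on the horizon, the number of products or the spread of the costs.

Most polyhedral work on this problem strengthens one product at a time (see Wolsey (1989), Magnanti and Vachani (1990), van Hoesel and Kolen (1994), Constantino (1996), van Eijl and van Hoesel (1997) and Magnanti and Sastry (2002)). Gicquel and Minoux (2015) study multi product inequalities computationally. We show that neither single product inequalities nor those on any bounded number of products give a bounded ratio.

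The problem is NP-hard (Bruno and Downey (1978)), and the published constant factor results we know of concern narrower or different models. Levi, Lodi and Sviridenko (2008) and Li (2017) treat a joint setup shared by all items. Avigdor-Elgrabli and Rabani (2013) treat reordering buffers, which after reversing time correspond to a case with equal changeover costs and no holding costs. Chan et al. (2012) had earlier obtained a constant for that case by enlarging the buffer. Our result needs overtime, but allows arbitrary product dependent costs.

The closest ideas come from machine scheduling. Constraints saying that a job cannot run inside an interval covered by another job appear in Sousa and Wolsey (1992). Bansal et al. (2007) use a program strengthened in this spirit to schedule indivisible jobs on a machine that is faster by a constant factor. Im et al. (2015) align jobs to a hierarchy of intervals at speed $1+\varepsilon$. Rounding small items by a network flow follows Shmoys and Tardos (1993). In our problem the lots are not given, and a product may keep the machine set up while making nothing. Most of the proof deals with these two features.

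Sections 1 and 2 describe the model and the inequalities. Sections 3 through 6 prove the main theorem, and Section 7 gives the lower bounds.

## 1. Problem Formulation

There are $P$ products and $T$ periods, with demands $d_{pt}\in\{0,1\}$. The variables $w_{pt}$, $y_{pt}$ and $z_{pt}$ represent production, setup and changeover, with $y_{p0}=0$. We write $a[i,j]=\sum_{t=i}^j a_t$. The problem is

$$\text{(CSP)}\qquad \text{Minimize }\sum_p\sum_t\,(h_{pt}I_{pt}+s_py_{pt}+K_pz_{pt})$$

subject to

$$I_{pt}=w_p[1,t]-d_p[1,t]\ge0,\qquad I_{pT}=0, \tag{1}$$

$$w_{pt}\le y_{pt},\qquad z_{pt}\ge y_{pt}-y_{p,t-1}, \tag{2}$$

$$\sum_p y_{pt}\le1,\qquad \sum_p z_{pt}\le 1, \tag{3}$$

with $w,y,z$ nonnegative and integer. All costs are nonnegative. We assume that the problem is feasible and that every product has some demand. The constraints are those of Magnanti and Sastry (1992). Their objective is more general, since all its coefficients may vary freely with time.

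A period with *overtime* has two consecutive slots, and any other period has one. Each slot acts as a period for production, setups and changeovers. Demand and inventory are still counted at the ends of periods. An *$m$-schedule* meets all demands on time and has at most one overtime period in each of the blocks $\{1,\dots,m\}$, $\{m+1,\dots,2m\},\dots$. The planner chooses which period it is.

## 2. Junction inequalities on all the products

For an interval of periods $I=[i,j]$ let

$$U_p(I)=y_{pi}+z_p[i+1,j],\qquad L_p(I)=y_{pj}-z_p[i+1,j].$$

By (2), $L_p(I)\le y_{pt}\le U_p(I)$ for $t\in I$. Passing to a subinterval cannot decrease $L_p$ or increase $U_p$.

A *unit* is a pair $u=(p,d)$ with $d_{pd}=1$. Let $x_{ut}\ge0$ be the fraction of $u$ made in period $t$, with $x_{ut}=0$ for $t>d$. The linear program (JF) consists of the linear relaxation of (CSP) and the following constraints, for all units $u=(p,d)$, all intervals $I$, and all sets $Q$ of products not containing $p$:

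$$x_u[1,d]=1,\qquad w_{pt}=\sum_{u\text{ of }p}x_{ut}, \tag{4}$$

$$x_{ud}=y_{pd}, \tag{5}$$

$$x_u[I]\le U_p(I), \tag{6}$$

$$x_u[I]+\sum_{r\in Q}L_r(I)\le1. \tag{7}$$

Constraints (6) are the single item inequalities of Wolsey (1989). Constraints (7) are our junction inequalities. Each product in $Q$ has a junction over $I$, and $u$ must skip $I$ if any of them uses it.

**Example.** Let $u_1=(1,t_1)$ and $u_2=(2,t_2)$ be units, with $t_2\ge2$. Then (6) for $u_2$ and $[2,t_2]$, and (7) for $u_1$ and $[1,2]$, give

$$1-w_{21}\le y_{22}+z_2[3,t_2],\qquad y_{22}-z_{22}\le w_1[3,t_1].$$

Their sum is $w_{21}+z_2[2,t_2]+w_1[3,t_1]\ge1$, the first junction inequality of Magnanti and Sastry.

To separate (7), take $Q=\{r\ne p: L_r(I)>0\}$. Introducing a variable for each $\max(0,L_r(I))$ gives a formulation of polynomial size.

**Lemma 1.** *The value of (JF) is at most the value of (CSP).*

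**Proof.** Take an optimal schedule and match units to production periods. Suppose $y_{pd}=1$ but $u=(p,d)$ is made before $d$. If nothing is made in period $d$, move $u$ there. Otherwise exchange $u$ with the unit made in period $d$. The cost does not increase, and more units are made on their due dates. Repeating this gives (5).

If $u$ is made in $I$, then $U_p(I)\ge1$, which gives (6). Each $L_r(I)$ is an integer at most 1, and equals 1 only if $r$ is set up throughout $I$. This holds for at most one $r\in Q$, and then $x_u[I]=0$. This gives (7). ∎

**Theorem 1.** *There is an absolute constant $C$ with the following property. Given an instance of (CSP) as in Section 1 and an integer $m\ge1$, a deterministic algorithm finds an $m$-schedule of cost at most $Cm^5$ times the value of (JF). Its running time is polynomial in $m$ and the size of the instance.*

The proof first groups the demands into batches, setting aside the intervals in which one product almost fully holds the machine. It then cuts the batches into parcels and assigns each parcel to an interval much longer than itself. Finally it rearranges the work in those intervals. Inequalities (7) pay for the inventory created by the rearrangement.

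## 3. Plans in continuous time

Fix an optimal solution of (JF), with holding, setup and changeover costs $V_h$, $V_s$ and $V_K$. Put $\varepsilon=1/(48m)$.

We identify period $t$ with the time interval $(t-1,t]$. A time interval $J=(J^-,J^+]$ has length $|J|$. It is *dyadic* if it has the form $(i2^j,(i+1)2^j]$ for integers $i$ and $j$, where $j$ may be negative.

A *plan of speed $S$* is a finite family of disjoint time intervals, called *lots*. Each lot belongs to one product, which is made during the lot at a rate between 0 and $S$. A lot $J$ of product $p$ costs $K_p+s_p|J|$. Holding costs are charged at the ends of periods.

**Lemma 2.** *A plan of speed $S=1+1/m$ that meets all demands on time at cost $V$ can be converted in polynomial time into an $m$-schedule of cost at most $2V$.*

**Proof.** Cut $(0,T]$ into segments at the ends of all periods and lots. Consider the following network.

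- A source sends to each block at most one unit more than its number of periods.
- A block sends between 1 and 2 units to each of its periods.
- A period sends flow to its segments, at unit cost $s_p$ if the segment is in a lot of $p$.
- A segment may discard flow. If it is in a lot of $p$ and in period $t$, it may also send flow to a node $(p,t)$.
- Node $(p,t)$ has demand $d_{pt}$ and, for $t<T$, an arc of cost $h_{pt}$ to $(p,t+1)$.

Sending $S|e|$ units to each segment $e$ and following the plan gives a feasible flow. Its cost is at most twice the setup and holding cost of the plan. Take an integer flow of no greater cost, and read the flow into each segment as a number of slots, arranged in time order. This is an $m$-schedule. The slots of each lot are consecutive, so each lot causes at most one changeover. ∎

For a unit $u=(p,d)$ and a time $\alpha$ let

$$c_u(\alpha)=\sum_{\alpha<t<d}h_{pt},\qquad \eta_u=\sum_{t<d}h_{pt}\,x_u[1,t].$$

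Making $u$ anywhere in $(\alpha,d]$ incurs a holding cost of at most $c_u(\alpha)$. We have $\sum_u\eta_u=V_h$, and for every integer $t$,

$$x_u[1,t]\;c_u(t)\le\eta_u. \tag{8}$$

Let $Z_{pt}=z_p[1,t]$, $X_{pt}=Z_{pt}-y_{pt}$ and $Z_p=Z_{pT}$. Both sequences are nondecreasing, and $Z_p\ge1$ by (2) and (6). For $\theta>0$ define the *run* and the *gap*

$$R_{p\theta}=\{t: X_{pt}<\theta\le Z_{pt}\},\qquad G_{p\theta}=\{t: Z_{pt}<\theta\le X_{pt}+1\}.$$

These are intervals of periods. We measure sets of runs and gaps by the Lebesgue measure of $\theta$. The definitions give the following facts.

- The nonempty runs of $p$ have measure at most $Z_p$.
- The runs containing $I$ have measure $\max(0,L_p(I))$. In particular, those containing period $t$ have measure $y_{pt}$.
- The gaps containing $I$ have measure $\max(0,1-U_p(I))$.
- The gaps meeting $I$ have measure at most $1-L_p(I)$.

**Lemma 3.** *For every unit $u=(p,d)$,*

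$$\sum_{r\ne p}\int_{\theta:\,d\in R_{r\theta}}c_u(R_{r\theta}^-)\,d\theta\le\eta_u
\qquad\text{and}\qquad
\int_{\theta:\,d\in G_{p\theta}}c_u(G_{p\theta}^-)\,d\theta\le\eta_u .$$

**Proof.** The first expression equals $\sum_{t<d}h_{pt}\sum_{r\neq p}\max(0,L_r([t,d]))$. By (7), the inner sum is at most $1-x_u[t,d]\le x_u[1,t]$. The second expression equals $\sum_{t<d}h_{pt}\max(0,1-U_p([t,d]))$, and (6) bounds it in the same way. ∎

## 4. Epochs and batches

For each product $p$, partition the periods from left to right into maximal intervals $E$ with $U_p(E)-L_p(E)\le\varepsilon^2$. We call them *epochs*. For $E=[i,j]$, the difference $U_p(E)-L_p(E)$ is the sum over $i<t\le j$ of the nonnegative numbers $2z_{pt}-y_{pt}+y_{p,t-1}$. Over the whole horizon these add up to at most $2Z_p$. So $p$ has at most $1+2Z_p/\varepsilon^2\le3Z_p/\varepsilon^2$ epochs.

Let $g=1-U_p(E)$. The epoch is *open* if $g\ge\varepsilon$, *soft* if $\varepsilon^2\le g<\varepsilon$, and *hard* if $g<\varepsilon^2$. Soft and hard epochs are said to be *owned* by $p$. We use only the following properties of an owned epoch $O$:

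$$L_p(O)\ge1-2\varepsilon;\qquad U_p(O)\le1-\varepsilon^2\ \text{ if soft};\qquad L_p(O)\ge1-2\varepsilon^2\ \text{ if hard}. \tag{9}$$

By (3), epochs owned by different products are disjoint. By (7), every unit $u$ of a product other than the owner satisfies

$$x_u[O]\le2\varepsilon,\qquad\text{and}\qquad x_u[O]\le2\varepsilon^2\ \text{ if $O$ is hard}. \tag{10}$$

Suppose $k\ge1$ units of $p$ are due in its open epoch $E$. Order them by due date and cut them into $1/\varepsilon$ consecutive *batches* $b$ of size $v_b=\varepsilon k$. A unit may be divided among several batches.

**Lemma 4.** *Each batch $b$ can be given a window $(\alpha_b,\omega_b]$ with integer ends, and a nonnegative supply density $f_b$ that vanishes outside the window, with the following properties.*

*(i) The total supply of $b$ is between $(1-11\varepsilon)v_b$ and $v_b$.*

*(ii) In period $t$, the densities of the batches of $p$ add up to at most $w_{pt}$. If $t$ is in an epoch owned by $p$, they add up to at most $1-d_{pt}$.*

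*(iii) No unit of $b$ is due before $\omega_b$. The point $\omega_b$ is not interior to any owned epoch, and $\alpha_b$ is not interior to a hard epoch of another product.*

*(iv) All batches of an epoch $E$ have the same $\alpha_b\le E^-$. Summing over the units of these batches, $\sum_u c_u(\alpha_b)\le2\varepsilon^{-2}\sum_u\eta_u$.*

**Proof.** Regard $x_{ut}$ as spread uniformly over period $t$. By (6), each of the $k$ units has mass at least $g$ before $E$. Take exactly $g$ of this mass from each unit. Call the sum the *pool*. Its mass is $gk\ge\varepsilon k$.

Give the first batch a proportional share of the pool, of mass $v_b$. Give each later batch a proportional share of mass $(g-\varepsilon)v_b$. These shares add up to at most $gk$.

Each later batch also receives the due date production of the preceding batch. That is, if the preceding batch contains a fraction $\phi$ of $u=(p,d)$, the later batch receives $\phi x_{ud}$ in period $d$. By (5), $x_{ud}$ lies between $1-g-\varepsilon^2$ and $1-g$. So every batch now has supply between $(1-2\varepsilon)v_b$ and $v_b$, and none of it lies after the first due date $D_b$ of the batch.

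No part of $x$ is used twice, which gives the first claim of (ii). If $t$ is in an epoch owned by $p$, a unit $(p,t)$ belongs to no batch. By (5), the densities in $t$ therefore add up to at most $w_{pt}-d_{pt}y_{pt}\le1-d_{pt}$.

*The start of the window.* Let $\alpha$ be the largest integer such that at most a fraction $\varepsilon$ of the pool lies in $(0,\alpha]$, and delete that part. If $\alpha$ is interior to a hard epoch $O$ of another product, also delete the part of the pool in $O$, and put $\alpha_b=O^+$. Otherwise put $\alpha_b=\alpha$. By (10), the part in $O$ has mass at most $2\varepsilon^2k\le2\varepsilon gk$. Each batch thus loses at most $3\varepsilon v_b$. Some of the pool survives, so $\alpha_b\le E^-$.

Mass at least $\varepsilon^2k$ of the original pool lies in periods up to $\alpha+1$. Hence

$$\varepsilon^2k\sum_{\alpha<t\le E^-}h_{pt}\le\sum_u\eta_u .$$

By (8) we also have $c_u(E^-)\le\eta_u/\varepsilon$. These two bounds give (iv).

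*The end of the window.* If period $D_b$ is in no owned epoch, put $\omega_b=D_b$. Otherwise it is in an epoch $O$ owned by another product. Put $\omega_b=O^-$ and delete the supply of $b$ in $O$. In this case $y_{pD_b}\le2\varepsilon$, so $g\ge1-3\varepsilon$. The due date production given to $b$ is then at most $3\varepsilon v_b$. By (10), its share of the pool has mass at most $2\varepsilon v_b/g\le3\varepsilon v_b$ in $O$. So the batch loses at most $6\varepsilon v_b$, and (i) and (iii) follow. ∎

We now split the epochs owned by $p$ at the points $\alpha_b$ of the batches of $p$. The parts keep their labels and still satisfy (9), and the number of epochs at most doubles. After this step, an epoch owned by $p$ that meets a window of $p$ is contained in that window.

Give each unit $u=(p,d)$ an *earliest time* $\alpha_u$, according to the epoch of $p$ in which it is due:

- $\alpha_u=\alpha_b$ if the epoch is open;
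- $\alpha_u=O^-$ if it is a soft epoch $O$;
- $\alpha_u=d-1$ if it is hard.

In the soft case $c_u(\alpha_u)\le\eta_u/\varepsilon^2$, by (6), (8) and (9). In the hard case $c_u(\alpha_u)=0$. With Lemma 4(iv),

$$\sum_u c_u(\alpha_u)\le2\varepsilon^{-2}V_h. \tag{11}$$

The *blocking cost* of a time interval $J$ is

$$\beta(J)=\sum_{u\text{ due in }J}\max\{0,\;c_u(J^-)-c_u(\alpha_u)\},$$

where the sum is over all products. It is the extra cost of allowing every unit due in $J$ to be made at the start of $J$.

## 5. Assigning production to intervals

### Holes

Interrupting the owner of an epoch may be very expensive. We therefore collect small amounts of other products in a single dyadic interval, the *hole* of the epoch.

Let $p$ own $O$, and let $\lambda=\sum_{t\in O}(1-y_{pt})\le2\varepsilon|O|$. This bounds the supply of all other products in $O$.

If $O$ is soft, take the power of two in $[2\varepsilon|O|,4\varepsilon|O|)$. The hole $H$ is the last dyadic interval of that length contained in $O$. Then $H^-\ge O^+-8\varepsilon|O|$. The *zone* of $O$ is $(O^-,H^-]$.

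If $O$ is hard, its zone is all of $O$. It has no hole if $\lambda=0$. Otherwise its hole is chosen by the next lemma.

**Lemma 5.** *A hard epoch $O$ with $\lambda>0$ contains a dyadic interval $H$ with $\lambda/\varepsilon\le|H|<2\lambda/\varepsilon$ and*

$$\beta(H)\le\frac8\varepsilon\sum_{u\text{ due in }O}\eta_u .$$

*The hole of a soft epoch satisfies the same bound on $\beta(H)$.*

**Proof.** By (8) and (10), a unit of another product due in $O$ contributes at most $2\eta_u$ to $\beta(H)$. In a soft epoch the owner's units contribute nothing. It remains to treat the owner's units in a hard epoch.

Let $\ell$ be the power of two in $[\lambda/\varepsilon,2\lambda/\varepsilon)$. We have $\int|G_{p\theta}\cap O|\,d\theta=\lambda$, and the gaps meeting $O$ have measure at most $2\varepsilon^2$. So the gaps with $|G_{p\theta}\cap O|\ge\lambda/(4\varepsilon^2)$ contribute at least $\lambda/2$ to the integral.

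For such a gap, $|G_{p\theta}\cap O|\ge4\ell$. Hence $G_{p\theta}\cap O$ contains at least $|G_{p\theta}\cap O|/(2\ell)$ dyadic intervals $H$ of length $\ell$. The pairs $(\theta,H)$ obtained in this way have total measure at least $\lambda/(4\ell)\ge\varepsilon/8$.

Integrate the owner's part of $\beta(H)$ over these pairs. By the second inequality of Lemma 3, the result is at most the sum of $\eta_u$ over the owner's units due in $O$. Some pair is no worse than the average. ∎

### Private work

The *private work* of an epoch $O$ owned by $p$ consists of all units of $p$ due in $O$, together with the supply of the batches of $p$ that lies in $O$. We give it a provisional timing.

If $O$ is hard, a unit due in period $t$ is spread uniformly over that period, and the batch supply stays where it is. By Lemma 4(ii), the rate is at most 1.

If $O$ is soft, the private work amounts to at most $|O|$, again by Lemma 4(ii). We perform it at rate $1/(1-8\varepsilon)$ starting at $O^-$. The units due in $O$ come first, in order of due date. The $i$th of them is finished by time $O^-+i$, and so is on time. All the work ends within the zone.

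In both cases, all private work is timed between the earliest time and the due date of the units it serves.

### Parcels and sites

The rest of the supply of a product lies in its open epochs. From now on $f_b$ denotes only this part.

Fix a product $p$ and let $f=\sum_b f_b$. Let $y$ be the step function with values $y_{pt}$, so that $f\le y$. We read $0/0$ as 0. Cut every run of $p$ at the ends of all epochs and windows of $p$, and keep the *pieces* $\pi$ that lie in open epochs of $p$. A piece inherits the measure $d\theta$ of its run, which we now write as $d\pi$. There are $O(Z_p/\varepsilon^3)$ cuts, and each adds measure at most 1. So the pieces have total measure $O(Z_p/\varepsilon^3)$.

Define

$$\rho_b(\pi)=\frac{\int_\pi f_b/y}{\int_\pi f/y},\qquad N_b=\int\rho_b(\pi)\,d\pi .$$

Then $\sum_b\rho_b(\pi)\le1$, and so $\sum_bN_b=O(Z_p/\varepsilon^3)$. A piece with $\rho_b(\pi)>0$ lies inside the window of $b$.

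Let $\sigma_b$ be the largest power of two not exceeding $\varepsilon v_b/(2N_b+2)$. For each dyadic interval $J$ of length $\sigma_b$ put

$$F_b(J)=\Big(\int_J f/y\Big)\int_{\pi\supseteq J}\rho_b(\pi)\,d\pi . \tag{12}$$

We call $J$ a *site* of $b$ if $F_b(J)>0$. Every site lies in the window of $b$.

Think of $F_b(J)$ as spread over $J$ in proportion to $f/y$. The pieces containing a given time have measure at most $y$. So the total density over all batches of $p$ is at most $f$.

The identity $\int\rho_b(\pi)(\int_\pi f/y)\,d\pi=\int f_b$ holds by the definition of $\rho_b$. The dyadic intervals of length $\sigma_b$ inside a piece cover all of it except a length of at most $2\sigma_b$. Therefore

$$\int f_b\ \ge\ \sum_JF_b(J)\ \ge\ \int f_b-2\sigma_bN_b\ \ge\ \int f_b-\varepsilon v_b .$$

We replace this supply by $n_b=\lfloor\sum_JF_b(J)/(\varepsilon\sigma_b)\rfloor$ *parcels*, each of size $\varepsilon\sigma_b$. The parcels and private supply of $b$ amount to at least $(1-13\varepsilon)v_b$. We divide each of them among the units of $b$ in proportion to their parts in $b$. Since $n_b\le4(N_b+1)/\varepsilon^2$,

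$$\text{product $p$ has } O(Z_p/\varepsilon^5)\text{ parcels.} \tag{13}$$

Now consider a site $J$ of $b$ that is contained in an owned epoch $O$ and meets its zone. The owner is another product, and $\lambda>0$, so $O$ has a hole $H$. If $|J|\ge|H|$, we call $J$ an *interrupting site* of $O$. If $|J|<|H|$, we transfer $F_b(J)$ to $H$, which replaces $J$ as a site of $b$.

After such a transfer, $H$ lies in the window of $b$. If $O$ is hard, the window contains all of $O$, by Lemma 4(iii). If $O$ is soft, then $H$ comes after $J$, and $\omega_b\ge O^+$.

**Lemma 6.** *Each parcel can be assigned to a site of its batch so that the following hold.*

*(i) For every time interval $I$, the parcels with sites contained in $I$ and the private work timed in $I$ amount to at most $(1+14\varepsilon)|I|$.*

*(ii) Charge $\beta(J)$ for each site $J$ that is used, and $K_p$ for each parcel in an interrupting site of an epoch owned by $p$. The total charge is $O(\varepsilon^{-1}V_h+\varepsilon^{-3}V_K)$.*

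**Proof.** Start with a fractional assignment that puts $F_b(J)/(\varepsilon\sigma_b)$ parcels in site $J$, scaled down so that batch $b$ has exactly $n_b$. Spread the transferred amounts uniformly over their holes. Together with private work, the density is then at most

- $1$ outside the owned epochs;
- $1+2\varepsilon^2+\varepsilon$ in a hard epoch;
- $1/(1-8\varepsilon)+2\varepsilon$ in the zone of a soft epoch;
- $1+2\varepsilon$ in the rest of a soft epoch.

Each of these is at most $1+12\varepsilon$.

We pay the blocking costs of all holes outright. By Lemma 5 this costs at most $8V_h/\varepsilon$. Assigning a parcel to a hole reached by transfer is then free. Assigning it to any other site $J$ has price $\beta(J)$, plus the owner's changeover cost if $J$ is interrupting.

We bound the price of the fractional assignment. An original site $J$ of product $r$ lies in an open epoch of $r$. By Lemma 4(iv), the units of $r$ contribute nothing to $\beta(J)$. By (12), the number of parcels of $b$ in $J$ is at most $\varepsilon^{-1}\int_{\pi\supseteq J}\rho_b(\pi)\,d\pi$. Each batch has at most one original site containing a given time. So a unit $u=(p,d)$ contributes at most

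$$\frac1\varepsilon\sum_{r\ne p}\ \int_{\text{pieces }\pi\ni d\text{ of }r}\ \sum_b\rho_b(\pi)\,c_u(\pi^-)\,d\pi\ \le\ \frac{\eta_u}{\varepsilon}.$$

The last step uses Lemma 3 and the fact that a piece starts no earlier than its run.

The interrupting sites of an epoch carry an amount of at most $\lambda\le|H|$, in parcels of size at least $\varepsilon|H|$. They therefore hold at most $1/\varepsilon$ parcels. Over all owned epochs this costs $O(\varepsilon^{-3}V_K)$.

We round separately for each value $\sigma$ of $\sigma_b$. Form a network in which batch $b$ sends $n_b$ units to its sites at the prices above. Each dyadic interval passes its flow to its parent, up to an interval containing $(0,T]$. The flow leaving a dyadic interval is limited to its fractional value rounded up. There is an integer flow whose price is no greater than the fractional price, which proves (ii).

For each $\sigma$, a dyadic interval $D$ gains at most one parcel in the rounding. It contains no site for $\sigma>|D|$. Its load therefore grows by at most $\sum_{\sigma\le|D|}\varepsilon\sigma\le2\varepsilon|D|$. This proves (i) for dyadic intervals. For general $I$, add the bounds for its maximal dyadic subintervals. These are disjoint, cover $I$ up to a set of measure zero, and contain every site that lies in $I$. ∎

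## 6. Constructing the schedule

**Proof of Theorem 1.** We first build a plan of speed $S_0=1+14\varepsilon$. The maximal used sites are dyadic, and hence disjoint. Outside these sites, each zone is set up for its owner and private work keeps its provisional timing. Nothing else is made outside them.

Let $A$ be a maximal used site. Its work consists of the parcels with sites in $A$ and the private work timed in $A$. A portion of this work is *urgent* if the unit it serves is due in $A$. Otherwise the unit is due after $A$, and the portion is *deferred*. We perform all urgent work without pause at the start of $A$, and all deferred work without pause at the end of $A$, both at rate $S_0$. By Lemma 6(i), the two parts do not overlap.

*Order of the urgent work.* A portion of a parcel of batch $b$ has key $\omega_b$. Private work has its provisional time as key. We process in increasing order of key. Work with key at most $\kappa$ has its site or provisional time in $(A^-,\kappa]$. By Lemma 6(i), it is finished by time $\kappa$. No key exceeds the corresponding due date, so all urgent work is on time.

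*Order of the deferred work.* A portion of a parcel of batch $b$ has key $\alpha_b$. Private work of epoch $O$ for unit $u$ has key $\max(\alpha_u,O^-)$. We again process in increasing order of key. Work with key at least $\kappa$ has its site or provisional time in $(\kappa,A^+]$. By Lemma 6(i), it starts no earlier than $\kappa$. So deferred work for $u$ is made between $\alpha_u$ and its due date.

*Changeovers.* We break ties between keys so as to keep together the work of each parcel, and the private work of each epoch. Each parcel then forms at most two lots. By (13), these cost $O(\varepsilon^{-5}V_K)$.

Consider the private work of an epoch $O$ inside $A$. No $\omega_b$ is interior to $O$, so the urgent part forms one lot. The deferred part has key $O^-$, except possibly for one unit of a hard epoch whose due period contains $A^+$. So it forms at most two lots. If $\nu$ maximal used sites meet the zone of $O$, the private work of $O$ thus needs at most $3\nu$ lots inside them and $\nu+1$ outside.

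At most two of these $\nu$ sites are not contained in $O$, and at most one is the hole. The others are interrupting sites. By Lemma 6(ii) and the bound on the number of epochs, the changeovers for private work cost $O(\varepsilon^{-1}V_h+\varepsilon^{-3}V_K)$.

*Setups.* By (9), the zones of $p$ have total length at most $2y_p[1,T]$. The time spent on $p$ inside used sites is at most its total demand, which is at most $y_p[1,T]$. The setup cost is therefore at most $3V_s$.

*Holding.* So far, at least a fraction $1-13\varepsilon$ of every unit is made. Multiply all rates by $1/(1-13\varepsilon)$ and cancel the surplus of each unit. The lots do not change, all demands are met, and the speed is

$$\frac{1+14\varepsilon}{1-13\varepsilon}\le1+48\varepsilon=1+\frac1m .$$

A portion of $u$ is made before $\alpha_u$ only if it is urgent. It is then made after $A^-$, where $A$ is the unique maximal used site containing the due date of $u$. So the holding cost is at most $\sum_uc_u(\alpha_u)+\sum_A\beta(A)$. This is bounded by (11) and Lemma 6(ii).

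Altogether the plan costs $O(\varepsilon^{-5}V_K+\varepsilon^{-2}V_h+V_s)$. Lemma 2 converts it into the required $m$-schedule.

*Running time.* Each product has $O(T)$ distinct runs and gaps, so all the integrals are finite sums. We have $v_b\ge\varepsilon$ and $Z_p\le T$, so $1/\sigma_b$ is bounded by a polynomial in $T$ and $m$. Hence the numbers of sites and parcels are polynomial. A hole of a hard epoch that is shorter than every $\sigma_b$ receives nothing, and need not be located. Every other hole of a hard epoch is found by enumeration. The remaining steps are linear programming, sorting and minimum cost flow. ∎

**Remark.** Lost sales can replace overtime. Divide the flow in the proof of Lemma 2 by $1+1/m$, and require exactly one slot per period. Group the demands of each product into consecutive sets of $m+1$, the last possibly smaller. Let each demand pass at most one unit to a node for its group, and require that node to receive at least the size of the group minus one. The scaled flow is feasible. Rounding it gives a schedule with no overtime and the same cost bound, in which at most one demand in each group is left unfilled.

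## 7. Lower bounds

Let $(\mathrm{F}_k)$ be the linear relaxation of (CSP) together with every valid inequality for (CSP) whose variables belong to at most $k$ products.

**Theorem 2.** *For all integers $k\ge1$ and $\ell\ge4$ there is an instance with $P=k\ell+1$, $T=8k\ell^2$ and costs constant over time, in which every schedule costs at least $\sqrt\ell/56$ times the value of $(\mathrm F_k)$. This holds even if every period has overtime.*

**Proof.** Let $n=k\ell$, and divide the horizon into $2n$ stretches of $4\ell$ periods. Product 0 has a demand in every fourth period, holding cost 1 and changeover cost 0. Each of the products $1,\dots,n$ has a demand in each of the last $2\ell$ periods, holding cost 0 and changeover cost $\ell$. Setup costs are zero.

For a set $Q$ of $k$ products from $1,\dots,n$, define a random feasible schedule as follows. Assign products $1,\dots,n$ to distinct stretches uniformly at random.

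- In the stretch of a product $r\in Q$, make product 0 in the first $\ell$ periods and product $r$ in the last $2\ell$.
- In all other stretches, make product 0 either on its due dates or one period before them, according to a fair coin.
- Make each remaining product in the first $2\ell$ free periods of its stretch.

Put $y=w$ and take $z$ minimal.

The distribution of the variables of product 0 does not depend on $Q$. Neither does that of product $r$, as long as $r\in Q$. Take the point whose coordinates are the corresponding expectations. It satisfies every valid inequality on at most $k$ products, since those products lie in $Q\cup\{0\}$ for some $Q$.

In the first half of a stretch, only product 0 is set up at this point. In the second half, $y_{0t}\le1/2$ and the other products add up to $1/2$. As $z\le y$, constraints (3) hold. The cost of the point is at most $n\ell+2n\ell+4k\ell^2=7n\ell$.

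Now take any schedule with at most two slots per period. Consider a maximal sequence of $a$ consecutive slots set up for a product $r\ge1$. It completely covers $\nu\ge a/8-2$ due periods of product 0. The $i$th of those units is made at least $i$ periods early. So the sequence accounts for a cost of at least $\ell+\nu^2/2$.

This is at least $a\sqrt\ell/16$. For $a\le16\sqrt\ell$ the first term suffices. Otherwise $\nu\ge a/16$, and $\ell+\nu^2/2\ge\nu\sqrt{2\ell}$.

Different sequences account for different costs, and their lengths add up to at least $2n\ell$. So the schedule costs at least $n\ell^{3/2}/8$. ∎

Thus a bounded ratio in the original variables requires inequalities that involve a fixed fraction of all the products. The next result shows that the factor in Theorem 1 must grow with $m$.

**Theorem 3.** *For every even $m\ge2$ there is an instance with $T=m^2$ in which (JF) has value at most 2 and every $m$-schedule costs at least $m/4$.*

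**Proof.** Product 0 has a demand in each of the last $m$ periods, and $K_0=1$. Each of the products $1,\dots,m-1$ has a demand in the last period of every block, and holding cost $m$ in those periods. All other costs are zero.

Put $w_{pt}=y_{pt}=1/m$ for all $p$ and $t$. For $p\ge1$, put $z_{pt}=1/m$ and spread each unit evenly over its block. Spread the $i$th unit of product 0 evenly over the $i$th periods of the $m$ blocks. Put $z_{0t}=1/m$ in the first period of each half block, and $z_{0t}=0$ elsewhere. The cost is 2.

Constraints (1) through (5) are immediate. For (6), note that if $x_{ut}$ and $x_{ut'}$ are positive with $t<t'$, then $z_p[t+1,t']\ge1/m$. For a single period, (7) follows from (3). For a longer interval $I$, only $L_0(I)$ can be positive, and only if $I$ lies in a half block. In that case $x_u[I]+L_0(I)\le1/2+1/m\le1$ for every unit of the other products.

An $m$-schedule of cost less than $m$ makes each unit of products $1,\dots,m-1$ in its own block. This leaves at most two slots per block for product 0. A sequence of consecutive slots of product 0 cannot cover a whole block, so it has at most four slots. At least $m/4$ changeovers are therefore needed. ∎

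## 8. Future Directions

The worst ratio between the best $m$-schedule and the value of (JF) lies between $\Omega(m)$ and $O(m^5)$. We have not tried to optimize the exponent or the constants, and the correct order is open.

We have not obtained a constant factor without overtime or lost sales. By Theorem 3, the ratio for (JF) is then $\Omega(\sqrt T)$. In that example many products together nearly fill each block, although no single unit is confined to a junction. Inequalities that combine junctions with such aggregate capacity arguments seem to be the natural next step. Changeover costs that vary with time or with the sequence of products are also not covered by our results. Finally, since (7) is easy to separate exactly, it would be useful to test it on instances whose products have very different costs.

## References

Avigdor-Elgrabli, N. and Y. Rabani (2013) A Constant Factor Approximation Algorithm for Reordering Buffer Management, *Proceedings of SODA*; arXiv:1202.4504.

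Bansal, N., H.-L. Chan, R. Khandekar, K. Pruhs, B. Schieber and C. Stein (2007) Non-Preemptive Min-Sum Scheduling with Resource Augmentation, *Proceedings of FOCS*.

Bruno, J. and P. Downey (1978) Complexity of Task Sequencing with Deadlines, Set-up Times and Changeover Costs, *SIAM Journal on Computing*, 7, 393-404.

Chan, H.-L., N. Megow, R. Sitters and R. van Stee (2012) A Note on Sorting Buffers Offline, *Theoretical Computer Science*, 423, 11-18.

Constantino, M. (1996) A Cutting Plane Approach to Capacitated Lot-Sizing with Start-up Costs, *Mathematical Programming*, 75, 353-376.

Gicquel, C. and M. Minoux (2015) Multi-Product Valid Inequalities for the Discrete Lot-Sizing and Scheduling Problem, *Computers and Operations Research*, 54, 12-20.

Im, S., S. Li, B. Moseley and E. Torng (2015) A Dynamic Programming Framework for Non-Preemptive Scheduling Problems on Multiple Machines, *Proceedings of SODA*.

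Levi, R., A. Lodi and M. Sviridenko (2008) Approximation Algorithms for the Capacitated Multi-Item Lot-Sizing Problem via Flow-Cover Inequalities, *Mathematics of Operations Research*, 33, 461-474.

Li, S. (2017) Constant Approximation Algorithm for Non-Uniform Capacitated Multi-Item Lot-Sizing via Strong Covering Inequalities, *Proceedings of SODA*; arXiv:1610.02056.

Magnanti, T.L. and S.T. Sastry (1992) Valid Inequalities and Facets of the Multi Product Capacitated Lot-Sizing Problem with Changeover Costs, *Working Paper No. 1021*, Indian Institute of Management, Ahmedabad.

Magnanti, T.L. and T. Sastry (2002) Facets and Reformulations for Solving Production Planning with Changeover Costs, *Operations Research*, 50, 708-719.

Magnanti, T.L. and R. Vachani (1990) A Strong Cutting Plane Algorithm for Production Scheduling with Changeover Costs, *Operations Research*, 38, 456-473.

Shmoys, D.B. and É. Tardos (1993) An Approximation Algorithm for the Generalized Assignment Problem, *Mathematical Programming*, 62, 461-474.

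Sousa, J.P. and L.A. Wolsey (1992) A Time Indexed Formulation of Non-Preemptive Single Machine Scheduling Problems, *Mathematical Programming*, 54, 353-367.

van Eijl, C.A. and C.P.M. van Hoesel (1997) On the Discrete Lot-Sizing and Scheduling Problem with Wagner-Whitin Costs, *Operations Research Letters*, 20, 7-13.

van Hoesel, S. and A. Kolen (1994) A Linear Description of the Discrete Lot-Sizing and Scheduling Problem, *European Journal of Operational Research*, 75, 342-353.

Wolsey, L.A. (1989) Uncapacitated Lot-Sizing Problems with Start-up Costs, *Operations Research*, 37, 741-747.
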